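\documentclass[prl,twocolumn]{revtex4}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}
\usepackage{bbm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\fl}{fl}
\def\EE{\mathbbm{E}}
\def\RR{\mathbbm{R}}
\def\FF{\mathbbm{F}}
\def\Id{\mathbbm{1}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cE{\mathcal{E}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\wick}[1]{{:}#1{:}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Tomography of typical low-rank states from an arbitrary set of Pauli observables}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine, up to a factor polynomial in the number $n$ of qubits, the rank at which typical states stop being recoverable from a given set of Pauli expectation values. The set is arbitrary. The answer is a count: for every group of sign symmetries, the observables that break the group must outnumber the parameters that it hides. This count defines a number $r_*$. From rank $20(r_*+1)$ on, almost every state shares its data with a continuum of states of the same rank. Up to rank $r_*/\mathrm{poly}(n)$, a state drawn from the induced measure is recovered with high probability from exact data. The method uses at most $2n+2$ trace-norm minimizations, each confined to the range of the previous solution. The usual single minimization does not suffice: we exhibit sets with exponentially large $r_*$ on which it fails for most pure states.
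\end{abstract}

\maketitle

A state of rank $r$ in dimension $d=2^n$ has of order $rd$ parameters. Gross, Liu, Flammia, Becker and Eisert showed that tomography can nearly meet this count: $O(rd\log^2d)$ random Pauli expectation values determine the state, and a convex program finds it \cite{GLFBE,Gross}. Later work made the guarantee uniform over states, improved its error bounds and clarified the role of positivity \cite{Liu,FGLE,Kalev}.

These results let chance choose the observables. In practice the choice is constrained by the apparatus or by the cost of post-processing. Ref.~\cite{GLFBE} already met this difficulty. Its fastest method used a structured set of Pauli matrices that its theorem did not cover, and it closed by asking how such demands can be reconciled. Behind this lies a basic question. Given \emph{any} set of Pauli observables, up to which rank does it allow tomography, and can that rank be reached by convex optimization?

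Parameter counting alone does not answer it. Half of all Pauli matrices commute with $\sigma^z$ on the first qubit, and together they do not even determine a generic pure state. Earlier work on prescribed measurements treats particular designs \cite{Sofi}, large overlapping marginals \cite{LW,JL}, and Pauli sets that determine every pure state \cite{Ma,LSZ}. For matrix completion, convex recovery is known on expanding patterns \cite{BJ}, and identifiability on general patterns has been related to rigidity theory \cite{SC,KTT}. We know of no published criterion that covers all Pauli sets.

In this Letter we give one for typical states, sharp up to a factor polynomial in $n$. Like Laman's condition for planar frameworks \cite{Laman}, it applies the parameter count to a whole family of subproblems, here one for each group of symmetries. When the counts hold with a $\mathrm{poly}(n)$ margin, a short sequence of convex programs recovers the state. So there is no Pauli set for which identifiability extends much further in rank than convex recovery does.

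Two ideas enter the proof. First, a general set splits into layers. The first layer reveals one component of the state. The range of that component confines the next one to a small subspace, where far fewer than $rd$ observables can be enough. Second, the golfing scheme of Refs.~\cite{GLFBE,Gross} needs fresh random observables at every step, and we have none. We replace it by a norm inequality for polynomials that respect the Pauli symmetry.

We then bound the effect of small errors, examine when one convex program is enough, and evaluate the criterion for the structured method of Ref.~\cite{GLFBE}.

\paragraph{Counting against symmetries.}
Let $\Omega$ be a set of Pauli matrices on $n\geq2$ qubits. We include $\Id$, since the trace is known. The \emph{data} of a state $\rho$ are the numbers $\tr P\rho$, $P\in\Omega$. A \emph{random state of rank $r$} is $\rho=\Psi\Psi^\dagger/\tr\Psi\Psi^\dagger$, where $\Psi$ is a $d\times r$ complex Gaussian matrix. This is the measure induced by a Haar-random purification. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_{\tr}$ for the operator, Euclidean and trace norms. The letter $C$ denotes absolute constants.

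Let $\cG$ be the group of the $4d^2$ maps
\[
X\mapsto\pm QXQ,\qquad X\mapsto\pm QX^TQ,
\]
with $Q$ a Pauli matrix. Each map either fixes a given Pauli matrix or flips its sign. For a subgroup $\cH\subseteq\cG$, let $\br(\cH)$ be the number of $P\in\Omega$ flipped by some element of $\cH$. Observables fixed by $\cH$ are blind to roughly $\min\{r^2|\cH|,rd\}$ parameters of the state, which the other $\br(\cH)$ observables have to supply. This suggests the definition
\begin{equation}\label{cap}
r_*=\min_{\cH\neq\{\mathrm{id}\}}\ \max\left\{\sqrt{\frac{\br(\cH)}{|\cH|}},\ \frac{\br(\cH)}{d}\right\}.
\end{equation}

\begin{theorem}[Tomography with any Pauli set]\label{main}
Let $\Omega$ be arbitrary and $1\leq r\leq d$.

(a) If $r\leq r_*/n^C$, then an algorithm that is given $r$ and the exact data reconstructs a random state of rank $r$ with probability at least $1-1/d$. It solves at most $2n+2$ trace-norm minimizations over matrices of size at most $4rd$.

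(b) If $r\geq20(r_*+1)$, then almost every state of rank $r$ has the same data as a continuum of states of rank $r$.
\end{theorem}

{\it Proof:} We describe the algorithm and reduce (a) to a statement about one of its stages. That statement and part (b) are proved in the Appendix.

We may take $r$ to be a power of two. Otherwise the algorithm itself draws $\|\Psi\|_2$, which is independent of $\rho$, and the missing Gaussian columns. It adds their contribution to the data and removes it at the end.

Regard $\Psi$ as a real vector $\psi=g/\sqrt N$ in $\RR^d\otimes\RR^2\otimes\RR^r$, where $N=2rd=2^\nu$ and $g$ is standard Gaussian. Put $\ev X=\psi^TX\psi$. The $\nu$-fold tensor products of $\Id,\sigma^x,\sigma^z,\sigma^x\sigma^z$ are orthogonal matrices $w_a$, labeled by $a\in V=\FF_2^{2\nu}$. They satisfy $w_aw_b=\pm w_{a+b}$ and
\[
w_aw_b=\chi(a,b)w_bw_a,\qquad w_a^T=s(a)w_a,
\]
with signs obeying $s(a+b)=s(a)s(b)\chi(a,b)$.

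Multiplication by $i$ is $\sigma^x\sigma^z$ on the middle factor. So a Pauli matrix $P$ acts on $\psi$ as some $\pm w_a$ with $s(a)=1$, and we identify $P$ with $a$. The data are then the numbers $\ev{w_a}$, $a\in\Omega$, up to a common factor $\|\psi\|_2^2$ that only rescales the programs below. The labels of all the $P$ and $iP$ form a subspace $A_*\subseteq V$ with $2d^2$ elements. The sign in $P^T=\pm P$ is read off the middle factor, so it is a character of $A_*$. Hence $\cG$ is the group of all characters of $A_*$ and their negatives.

For a nonempty affine subspace $A\subseteq V$, let $K=K(A)$ be the group of those $b$ for which $\chi(\cdot,b)$ is constant on $A$, and call the constant $\epsilon_b$. Then $|K|=N^2/|A|$. Define
\[
\cE_A(X)=\sum_{b\in K}\epsilon_bw_bXw_b^T,\qquad M_A=\cE_A(\psi\psi^T).
\]
The map $\cE_A/|K|$ projects onto $\Span\{w_a:a\in A\}$. We write $\Sym(A)$ for the symmetric matrices in this span. Knowing $M_A$ is the same as knowing $\ev{w_a}$ for all $a\in A$, so our goal is $M_{A_*}$. For a subgroup $H\subseteq V$, let $W_H=\Span\{w_b\psi:b\in H\}$.

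Set $\ell=2\nu+1$, $\gamma=2/\ell$ and $\kappa=\nu^{C_0}$, where $C_0$ is a large absolute integer.

\begin{proposition}[One stage]\label{stage}
Let $S\subseteq A$ consist of $m$ labels with $s(a)=1$, and let $H\supseteq K=K(A)$ be a subgroup. Put $\lambda_b=\frac1m\sum_{a\in S}\chi(a,b)$. Assume that $|\lambda_b|\leq1-\gamma$ on $H\setminus K$, and that either

(i) $H=V$, $0\notin S$ and $m\geq\kappa N$, or

(ii) $S\cap H=\emptyset$ and $\kappa|H|\leq\min\{m,N\}$.

\noindent Then the following holds with probability at least $1-N^{-2}$. The matrix $M=M_A$ has range $W_K$, and its nonzero eigenvalues are within $1/10$ of $\pm1$. If $\Delta\in\Sym(A)$ has its range in $W_H$ and
\begin{equation}\label{near}
\|M+\Delta\|_{\tr}\leq\|M\|_{\tr}+\varepsilon,\quad \max_{a\in S}|\tr w_a\Delta|\leq\varepsilon,
\end{equation}
then $\|\Delta\|_{\tr}\leq N^C\varepsilon$.
\end{proposition}

It remains to cut $\Omega$ into such stages. Put $h(A)=\min\{N,N^2/|A|\}$, $h(\emptyset)=N$ and $K(\emptyset)=V$. For a proper affine subspace $A$ of $A_*$, the elements of $\cG$ that equal $+1$ on $A$ form a nontrivial group $\cH$. It has $\br(\cH)=|\Omega\setminus A|$, and $|\cH|=2d^2/|A|$ if $A\neq\emptyset$. Thus $h(A)=2r\min\{r|\cH|,d\}$. As $\nu\leq2n+1$, the hypothesis of (a) gives $r_*\geq4\ell^2\kappa r$, and hence
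\begin{equation}\label{count}
|\Omega\setminus A|\geq2\ell^2\kappa\,h(A)\qquad\text{for all }A\subsetneq A_*.
\end{equation}

We construct a chain $\emptyset=A_0\subsetneq A_1\subsetneq\dots\subsetneq A_L=A_*$ by a peeling argument of the kind used in code sparsification \cite{KPS}. Given $A'=A_{i-1}$, put $h=h(A')$, $H=K(A')$ and $t=2\ell\kappa h$. Start from $A=A_*$. As long as some hyperplane of $A$ contains $A'$ and misses fewer than $t$ points of $\Omega\cap A$, pass to that hyperplane. (The empty set counts as a hyperplane of a point.) There are at most $\ell$ passes, so at the end
\begin{equation}\label{lost}
|\Omega\setminus A|<2\ell^2\kappa h.
\end{equation}
By (\ref{count}), $A\neq A'$, and we set $A_i=A$. This takes time polynomial in $d$, and $L\leq\dim A_*+1=2n+2$.

After any deletion of fewer than $t$ points, $\Omega\cap A$ and $A'$ still span $A$ affinely. We can therefore avoid $h$ prescribed points and greedily select $\kappa h$ disjoint \emph{blocks}, each a minimal subset of $\Omega\cap A$ that spans $A$ together with $A'$. Let $S_i$ be the union of the blocks, chosen as follows.

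For $i=1$ we avoid the point $0$. Then $|A_1|\geq|S_1|\geq\kappa N$. For $i>1$ it follows that $h=|H|\leq N/\kappa$. Here we avoid $H$, and add to each block its own point of $S_1\setminus H\subseteq A'$. There are at least $N\geq\kappa h$ such points.

In both cases a block has at most $\ell$ points. If $b\in H\setminus K(A)$, then $\chi(\cdot,b)$ is constant on $A'$ but not on $A$, so it takes both values on every block. Hence $|\lambda_b|\leq1-2/\ell$, and Proposition~\ref{stage} applies.

The algorithm puts $X_0=\Id$ and, for $i=1,\dots,L$, lets $X_i$ minimize $\|X\|_{\tr}$ over $X\in\Sym(A_i)$ subject to
\begin{equation}\label{prog}
\begin{split}
&\tr w_aX=|K(A_i)|\,\ev{w_a}\quad(a\in\Omega\cap A_i),\\
&\range X\subseteq\range X_{i-1}.
\end{split}
\end{equation}
By induction and Proposition~\ref{stage} with $\varepsilon=0$, we have $X_i=M_{A_i}$ for all $i$, except with probability $LN^{-2}\leq1/d$. $\Box$

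The algorithm is useful even when (\ref{count}) fails. The chain may then stop at some $A'\neq A_*$. All expectation values in $A'$ are still recovered, and by (\ref{lost}) the group fixing $A'$ is a symmetry that $\Omega$ breaks too weakly.

\paragraph{Robustness to noise.}
Each stage uses the range of a computed matrix, so one may worry that the procedure needs infinite precision. It does not.

\begin{observation}[Small errors]\label{noise}
In Theorem~\ref{main}(a), let $r$ be a power of two, and let the algorithm have $L$ stages. If each expectation value is known to within $\varepsilon\leq d^{-CL}$, then a relaxed form of (\ref{prog}) recovers $\rho$ to within $d^{CL}\varepsilon$ in trace norm, with the same probability.
\end{observation}

Thus $O(n^2)$ digits always suffice. This is a statement about numerical precision. We make no claim that the number of copies is close to optimal.

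\paragraph{When one convex program is enough.}
The program of Ref.~\cite{GLFBE} minimizes $\|\sigma\|_{\tr}$ subject to the data and $\tr\sigma=1$. Every state with the right data is a minimizer. So it succeeds exactly when $\rho$ is the only such state.

\begin{theorem}[Reach of the single program]\label{pos}
(a) Let $r\leq r_*/n^C$. Assume also that every $\phi\in\cG$ with $\phi(\Id)=-\Id$ flips at least $n^Crd$ elements of $\Omega$. Then, with probability at least $1-1/d$, every state supported on a Haar-random $r$-dimensional subspace is the only state with its data.

(b) For $n\geq16$ there is an explicit $\Omega$ with $r_*\geq d^{1/16}/16$ and the following property. With probability tending to one as $n\to\infty$, uniformly in $r\geq1$, a random state of rank $r$ has the same data as a different state of full rank.
\end{theorem}

On the sets in (b), the single program fails already at rank one, while (\ref{prog}) succeeds up to exponentially large rank. They are constructed in the Appendix.

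{\it Proof of (a):} If $0\notin A_1$, some $\phi$ fixes $A_1$ and flips $\Id$. By (\ref{lost}) it flips fewer than $2\ell^2\kappa N$ elements of $\Omega$, which is excluded. So all $A_i$ are linear, and all $\epsilon_b$ equal $+1$.

Let $\sigma$ be a state with the data of $\rho$. Represent it by a positive semidefinite $\Sigma$ on $\RR^N$, scaled so that $\tr\Sigma=\|\psi\|_2^2$. Then $\cE_{A_i}(\Sigma)$ has the same data on $A_i$ and the same trace norm as $M_{A_i}$. For $i>1$ we also have $0\leq\cE_{A_i}(\Sigma)\leq\cE_{A_{i-1}}(\Sigma)$. By induction $\cE_{A_i}(\Sigma)$ is a minimizer of (\ref{prog}), so it equals $M_{A_i}$. Hence $\sigma=\rho$.

Finally, if $\rho'$ is supported in the range of $\rho$, then $\rho\geq c\rho'$ for some $c>0$. A state $\sigma'$ with the data of $\rho'$ gives a state $\rho+c(\sigma'-\rho')$ with the data of $\rho$, so $\sigma'=\rho'$. This also covers ranks that are not powers of two. $\Box$

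\paragraph{The hybrid method with arbitrary masks.}
Write Pauli matrices, up to phase, as $\bigotimes_k(\sigma^x)^{u_k}(\sigma^z)^{v_k}$. The hybrid method of Ref.~\cite{GLFBE} measures all $v\in\FF_2^n$ for each $u$ in a set $\mathcal U$ of masks. We can evaluate $r_*$ for every choice of masks.

\begin{observation}[Hybrid method]\label{hyb}
Let $0\in\mathcal U$ and $|\mathcal U|\geq2$. Then $\mu/4\leq r_*\leq\mu$, where
\[
\mu=\min_F\ \max\bigl\{|\mathcal U\setminus F|,\ \sqrt{|F|\,|\mathcal U\setminus F|}\bigr\}
\]
and $F$ runs over the proper affine subspaces of $\FF_2^n$, including the empty one.
\end{observation}

Indeed, the elements of $\cG$ act by the signs $\pm(-1)^{\alpha\cdot u+(\beta+\tau u)\cdot v}$, with $\alpha,\beta\in\FF_2^n$ and $\tau\in\FF_2$. If $\cH$ contains $-\mathrm{id}$ or an element with $(\beta,\tau)\neq0$, then $\br(\cH)\geq(|\mathcal U|-1)d/2\geq\mu d/4$. Otherwise $\cH$ fixes exactly the masks in some $F\neq\emptyset$, and then $|\cH|=d/|F|$ and $\br(\cH)=d|\mathcal U\setminus F|$. Every such $F$ occurs, and $\cH=\cG$ gives the term $F=\emptyset$.

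If $\mathcal U$ spans $\FF_2^n$, then $\mu\geq\sqrt{|\mathcal U|/2}$. So \emph{any} spanning set of $r^2n^C$ masks that contains $0$ recovers random states of rank $r$. The square is needed in general, as a subspace together with at most $n$ further masks shows. If every hyperplane misses a constant fraction of the masks, then $rn^C$ of them suffice, and by Theorem~\ref{pos}(a) so does a single program.

\paragraph{Discussion.}
Up to a factor $\mathrm{poly}(n)$ in the rank, the counts in (\ref{cap}) are the only obstacles to Pauli tomography of typical states. We have not optimized the exponent, and the theorem leaves the ranks between $r_*/n^C$ and $20(r_*+1)$ undecided.

For linear $A_i$, the stages are a form of facial reduction \cite{BW}, which has also been used to certify rigidity \cite{CG}. The use of one marginal to confine the state before a second is consulted goes back to Ref.~\cite{LW}. For affine $A_i$ the intermediate matrices are indefinite, and this lets the method succeed where positivity fails. It would be valuable to find the exact reach of positivity for every $\Omega$, and the number of copies that a given $\Omega$ requires.

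\section{Appendix}

\subsection{Details of the proof of Theorem 1}

Throughout, the constants $C$ do not depend on $C_0$. For a random matrix or vector $X$ and an integer $p\geq1$, we write $\|X\|_{(p)}=(\EE\|X\|^p)^{1/p}$.

\subsubsection{Polynomials with Pauli symmetry}

For a tensor $t\in(\RR^N)^{\otimes j}$, let $\wick t$ be the Wick-ordered form of $t(g,\dots,g)$. We use three standard facts \cite{Janson}.
\begin{itemize}
\item Every polynomial in $g$ is an orthogonal sum of terms $\wick t$ with $t$ symmetric, and then $\EE(\wick t)^2=j!\|t\|_2^2$.
\item A product $\wick t\;\wick{t'}$ is the sum of the Wick forms of all contractions of $t\otimes t'$ along partial matchings between the legs of $t$ and of $t'$.
\item Multiplication by $\wick{g_{i_1}\cdots g_{i_j}}$ equals $\sum_I\prod_{k\in I}\partial_{i_k}^*\prod_{k\notin I}\partial_{i_k}$, summed over all sets $I$ of legs.
\end{itemize}

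Let $T$ be a matrix whose entries are tensors of order $j$. Its \emph{flattening} $T^I$ joins the legs in $I$ to the row index and the other legs to the column index. Put $\fl(T)=\max_I\|T^I\|$. The next lemma is a form of the iterated non-commutative Khintchine inequality \cite{HP,BLNH}.

\begin{lemma}\label{nck}
If $T$ has at most $N$ rows and columns, then $\|\wick T\|_{(p)}\leq2\,(4j(p+\nu))^{j/2}\fl(T)$.
\end{lemma}

{\it Proof:} Let $F$ be the symmetric dilation of $\wick T$, which has the same value of $\fl$. For vector polynomials $u,v$ of degree at most $D$,
\begin{align*}
\EE\,u^TFv&=\sum_I\EE\bigl\langle\nabla^{|I|}u,\,T^I\nabla^{j-|I|}v\bigr\rangle\\
&\leq2^jD^{j/2}\fl(T)\,\|u\|_{(2)}\|v\|_{(2)}.
\end{align*}
Take $k=p+\nu$ and $D=jk$. Applying this $k$ times, starting from the constant basis vectors, gives $\EE\tr F^{2k}\leq2N\bigl((4jk)^{j/2}\fl(T)\bigr)^{2k}$. $\Box$

For even $j$ the operators $w_c^{\otimes j}$ form a representation of the abelian group $V$. We say that $t$ has \emph{charge} $a$ if $w_c^{\otimes j}t=\chi(a,c)t$ for all $c$, and write $\Pi_a$ for the projection onto charge $a$. The matrix $w_a$, viewed as a tensor, has charge $a$. Charges add under tensor products and contractions.

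\begin{lemma}\label{par}
Let $j$ be even. If $t$ has a charge and $|I|$ is odd, then
\begin{equation}\label{odd}
\|t^I\|\leq\|t\|_2/\sqrt N.
\end{equation}
Let $\Lambda\subseteq V$ with $|\Lambda|\leq N$, and let $T_{bb'}$ have charge $b+b'$ for $b,b'\in\Lambda$.

(a) For even $|I|$, $\|T^I\|^2\leq\max_{e\in V}\sum_{b,b'}\|\Pi_{b+e}T_{bb'}^I\|^2$.

(b) If $I$ has odd size, is empty or contains all legs, then $\|T^I\|^2\leq|\Lambda|\max\|T_{bb'}\|_2^2$.

(c) If $\Lambda$ is a subgroup and $T_{bb'}=\pm u_{b+b'}$, then $\fl(T)^2\leq\sum_{c\in\Lambda}\|u_c\|_2^2$.
\end{lemma}

{\it Proof:} For odd $|I|$, the map $w_c\mapsto w_c^{\otimes I}$ extends to a unital representation of the algebra of all real $N\times N$ matrices. It commutes with $t^I(t^I)^T$, so every eigenvalue of that matrix has multiplicity at least $N$. This gives (\ref{odd}). Put $D_c=\mathrm{diag}(\chi(b,c))_{b\in\Lambda}$. The same argument with $D_c\otimes w_c^{\otimes I}$ gives $\|T^I\|^2\leq\frac1N\sum\|T_{bb'}\|_2^2$, which proves (b) and (c) for odd $|I|$.

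For even $|I|$, the block $T_{bb'}^I$ maps charge $b'+e$ to charge $b+e$. So $T^I$ is a direct sum over $e$, and (a) follows. If $I$ is empty, only $b=e$ contributes to (a). If $I$ contains all legs, only $b'=e$ does. This completes (b). For (c), use $\sum_b\|\Pi_{b+e}u_c^I\|_2^2\leq\|u_c\|_2^2$. $\Box$

\subsubsection{Spectral estimates}

We now adopt the setting of Proposition~\ref{stage}, and put $\eta=\kappa^{-1/4}$. Write $X\approx X'$ if $\|X-X'\|_{(p)}\leq(\nu p)^C\eta$ for all $p$. Call $X$ \emph{bounded} if $\|X\|_{(p)}\leq(\nu p)^C$ for all $p$. By H\"older's inequality, multiplication by a bounded matrix preserves $\approx$.

In case (i) let $\Lambda=\{b:|\lambda_b|>\eta\}$. Since $\sum_b\lambda_b^2=N^2/m$, we have $|\Lambda|\leq\eta^2N$. In case (ii) let $\Lambda=H$, so that the same bound holds. In both cases $K\subseteq\Lambda$, and $\lambda_b=\epsilon_b$ on $K$.

Let $J$ be the matrix with columns $w_b\psi$, $b\in\Lambda$. Put $U=\Id$ in case (i) and $U=J$ in case (ii), so that $\range U=W_H$. Define $\tilde J=U^TJ$ and
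\[
Y_0=\frac N{2m}\sum_{a\in S}\ev{w_a}w_a,\qquad\Gamma=\frac Nm\sum_{a\in S}w_a\psi\psi^Tw_a.
\]
Functions of $b$, such as $\lambda$ and $s\lambda$, also denote diagonal matrices.

\begin{lemma}\label{spec}
We have $J^TJ\approx\Id$, and hence $U^TU\approx\Id$ and $\tilde J^T\tilde J\approx\Id$. Moreover,
\[
U^TY_0U\approx\tilde J\lambda\tilde J^T,\qquad U^T\Gamma U\approx\Id+\tilde J\,s\lambda\,\tilde J^T.
\]
\end{lemma}

The near-orthonormality of the vectors $w_b\psi$ was found, in a sharper form, by Ma, Tan and Wright \cite{MTW}.

{\it Proof:} By Lemma~\ref{nck} it is enough to compute means and to bound all flattenings by $C\eta$. The entries of $J^TJ-\Id$ are the Wick forms of $w_b^Tw_{b'}/N$. Lemma~\ref{par}(b) gives $\fl^2\leq|\Lambda|/N$.

{\it Case (i).} For $\mu:V\to\RR$ define
\[
R[\mu]_{xy,ij}=\frac1N\sum_b\mu_b(w_b)_{xi}(w_b)_{yj},
\]
and let $R'[\mu]$ be the same tensor with the legs $i,j$ exchanged. Both have the quadratic form $\sum_b\mu_bw_b\psi\psi^Tw_b^T$, whose mean is $\frac1N\sum_b\mu_b\Id$. The flattening $(xi|yj)$ of $R[\mu]$ has norm $\max|\mu_b|$. The flattening $(xj|yi)$ is a combination of orthogonal matrices and has norm at most $\frac1N\sum|\mu_b|$. By (\ref{odd}), the flattenings $(x|yij)$ and $(xij|y)$ have norm at most $(\frac1N\sum\mu_b^2)^{1/2}$.

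Contracting the legs with each $w_c$, and using $\sum_bs(b)\chi(b,c)=Ns(c)$, one checks that
\begin{align*}
\tfrac1m\textstyle\sum_{a\in S}(w_a)_{xy}(w_a)_{ij}&=R[\lambda]_{xy,ij}=R'[\lambda]_{xy,ij},\\
R[\tfrac Nm1_S]&=R'[s\lambda].
\end{align*}
So $2(Y_0-J\lambda J^T)$ is the quadratic form of
\[
R[\lambda]-R[\lambda1_\Lambda]-R'[\lambda1_\Lambda]=R[\lambda1_{\Lambda^c}]-R'[\lambda1_\Lambda].
\]
This tensor is symmetric in $i,j$. Its two middle flattenings are at most $\eta+\eta^2$, and the other two at most $2\sqrt{N/m}$. Likewise, $\Gamma-Js\lambda J^T$ is the quadratic form of
\[
R[\tfrac Nm1_S]-R'[s\lambda1_\Lambda]=R'[s\lambda1_{\Lambda^c}].
\]
The left side bounds $(xi|yj)$ by $N/m+\eta^2$, and the right side bounds the other three flattenings by $\eta$. Finally $\EE Y_0=0$ and $\EE\Gamma=\Id$, while the means of $J\lambda J^T$ and $Js\lambda J^T$ have norm at most $\eta^2$.

{\it Case (ii).} The $(b,b')$ entries of $2J^TY_0J$ and of $J^T\Gamma J$ have the form
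\[
\frac1{Nm}\sum_{a\in S}\pm(g^Tw_{a+c}g)(g^Tw_{a+c'}g),
\]
with $(c,c')=(0,b+b')$ and $(b,b')$, respectively. Since $S\cap H=\emptyset$, both matrices in each term are traceless, so both factors are Wick ordered. For $a\neq0$ we have $\EE\ev{w_a}\ev{w_{a'}}=\delta_{aa'}(1+s(a))/N$. Hence $\EE J^TY_0J=\lambda$ and $\EE J^T\Gamma J=\Id+s\lambda$.

The part of order two of an entry is a sum of $4m$ tensors $\pm w_{b+b'}/(Nm)$. Its squared norm is at most $16/N$, and Lemma~\ref{par}(b) applies. The part of order four is
\[
T_{bb'}=\frac1{Nm}\sum_{a\in S}\pm w_{a+c}\otimes w_{a+c'},\qquad\|T_{bb'}\|_2^2=\frac1m.
\]
Lemma~\ref{par}(b) covers every $I$ with $|I|\neq2$. If $I$ consists of the two legs of one factor, then $\Pi_{b+e}$ keeps at most one $a$, so $\|\Pi_{b+e}T_{bb'}^I\|\leq1/m$. If $I$ contains one leg of each factor, then every $w_{a+c}\otimes w_{a+c'}$ flattens to an orthogonal matrix, so $\|T_{bb'}^I\|\leq1/N$. In both situations Lemma~\ref{par}(a) gives $\|T^I\|\leq1/\kappa$. Since $\tilde J\approx\Id$, the lemma follows. $\Box$

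\subsubsection{A substitute for golfing}

The matrix $Y_0$ is only an approximate subgradient, and its corrections depend on $\psi$ in a complicated way. The next lemma controls them using only their degree, their symmetry and their Euclidean size.

\begin{lemma}\label{key}
Let $f=(f_a)_{a\in S}$ be even polynomials of degree at most $k$, with $f_a(w_cg)=\chi(a,c)f_a(g)$ for all $c$. Then
\[
\Bigl\|U^T\sum_{a\in S}f_aw_a\,U\Bigr\|_{(p)}\leq(\nu pk)^{Ck}\sqrt{\frac mN}\;\|f\|_{(2)}.
\]
\end{lemma}

{\it Proof:} Treat each Wick order $j\leq k$ separately. Then $f_a=\wick{t_a}$, where $t_a$ is symmetric and has charge $a$, and $\tau^2:=\sum_a\|t_a\|_2^2\leq\|f\|_{(2)}^2$. Put $\zeta=\tau\sqrt{m/N}$, so that $\sum_a\|t_a\|_2/\sqrt N\leq\zeta$. By Lemma~\ref{nck} it suffices to write the matrix as a sum of $O(j^2)$ Wick forms with $\fl\leq\zeta$.

{\it Case (i).} The tensor is $T=\sum_aw_a\otimes t_a$. For odd $|I|$, (\ref{odd}) gives $\|T^I\|\leq\sum_a\|t_a^I\|\leq\zeta$. For even $|I|$, regard the row and column indices as two more legs. Then $T$ has charge $0$ and is split into two odd parts. Now (\ref{odd}) gives $\|T^I\|\leq\|T\|_2/\sqrt N=\tau\leq\zeta$.

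{\it Case (ii).} The $(b,b')$ entry is $\frac1N\sum_a\wick{t_a}\;\wick{w_b^Tw_aw_{b'}}$. Expand the products.

Fix $a$ and a pattern with one or two contractions. The resulting entries have the form $\pm u_{b+b'}$. With one contraction, $\|u_c\|_2=\|t_a\|_2/N$. With two, $u_c$ is the contraction of $t_a$ with $w_{a+c}/N$, and Bessel's inequality applies. Either way $\sum_{c\in H}\|u_c\|_2^2\leq\|t_a\|_2^2/N$. Lemma~\ref{par}(c) and a sum over $a$ give $\fl\leq\zeta$.

The term without contractions is
\[
T_{bb'}=\frac1N\sum_at_a\otimes w_b^Tw_aw_{b'},\qquad\|T_{bb'}\|_2^2=\frac{\tau^2}N.
\]
For odd $|I|$, Lemma~\ref{par}(b) gives $\|T^I\|^2\leq|H|\tau^2/N\leq\zeta^2$. Let $|I|$ be even, and let $I'$ be the set of legs of $t_a$ in $I$. If $I$ contains exactly one of the last two legs, then $|I'|$ is odd. So $\|T_{bb'}^I\|\leq\zeta/N$ by (\ref{odd}), and $\|T^I\|\leq|H|\zeta/N\leq\zeta$. If $I$ contains neither or both of them, then
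\[
\|\Pi_{b+e}T_{bb'}^I\|_2^2=\frac1N\sum_a\|\Pi_\alpha t_a^{I'}\|_2^2,
\]
with $\alpha=b+e$ or $\alpha=a+b'+e$, respectively. The sum over $b$ and $b'$ is at most $|H|\tau^2/N\leq\zeta^2$, and Lemma~\ref{par}(a) applies. $\Box$

\subsubsection{Proof of Proposition 1}

We correct $Y_0$ by least squares and expand the correction in a Neumann series, as in Refs.~\cite{CR,CT}.

{\it Invisible directions.} Let $K_0=\{b\in K:s(b)\epsilon_b=-1\}$. Let $J_K$ and $J_0$ consist of the columns of $J$ labeled by $K$ and $K_0$. For $X\in\Sym(A)$ and $b\in K_0$, the matrix $Xw_b$ is antisymmetric. Therefore
\begin{equation}\label{gauge}
J_0^TX\psi=0\qquad\text{for all }X\in\Sym(A).
\end{equation}
Put $G=U^T(\Gamma+J_0J_0^T)U$ and $\theta=s\lambda+1_{K_0}$. Then $1+\theta_b\geq\gamma$ on $\Lambda$, and $G\approx\Id+\tilde J\theta\tilde J^T$ by Lemma~\ref{spec}. Hence
\[
B=\Id-\tilde J\,\frac\theta{1+\theta}\,\tilde J^T
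\]
is bounded, and $Q=\Id-GB\approx0$.

{\it The series.} We have $M=J_K\epsilon J_K^T$ and $\psi=J_Ke_0$, where $e_0$ is the basis vector labeled $0$. Put $P=\Id-(\epsilon J_K^TJ_K)^2\approx0$, so that $M^2J_K=J_K(\Id-P)$. Let $c_i\leq1$ be the Taylor coefficients of $(1-x)^{-1/2}$, and define
\[
z_0=U^T(M-Y_0)\psi,\qquad z_i=c_iU^TMJ_KP^ie_0\quad(i\geq1).
\]
Whenever $\|P\|<1$,
\[
z:=\sum_{i\geq0}z_i=U^T(\sign M-Y_0)\psi.
\]
By Lemma~\ref{spec}, both $U^TM\psi$ and $U^TY_0\psi$ are $\approx\tilde Je_0$, so $z_0\approx0$. For $i,j\geq0$ set
\[
x_{ij}=UBQ^jz_i,\quad f^{ij}_a=\frac Nm\psi^Tw_ax_{ij},\quad Y_{ij}=\sum_{a\in S}f_a^{ij}w_a.
\]
These are polynomials of degree at most $Ck$, where $k=i+j+1$.

They have the symmetry required by Lemma~\ref{key}. Under $\psi\mapsto w_c\psi$ we have $J\mapsto w_cJD_c$ and $U\mapsto w_cUO_c$, where $O_c=w_c^T$ in case (i) and $O_c=D_c$ in case (ii). The matrices $M,Y_0,\Gamma$ are conjugated by $w_c$, the matrices $G,B,Q$ by $O_c^T$, and $P$ by $D_c$. Thus $z_i\mapsto O_c^Tz_i$, $x_{ij}\mapsto w_cx_{ij}$ and $f_a^{ij}\mapsto\chi(a,c)f_a^{ij}$. Applying this twice with $w_c^2=-\Id$ shows that $f^{ij}$ is even.

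We have $\|f^{ij}\|_2^2=\frac Nm\,x_{ij}^T\Gamma x_{ij}$, and $U^T\Gamma U$ is bounded. The product $x_{ij}$ contains $j+\max\{i,1\}\geq k/2$ factors that are $\approx0$. By H\"older's inequality, $\|f^{ij}\|_{(2)}\leq\sqrt{N/m}\,(\nu k)^{Ck}\eta^{k/2}$. Lemma~\ref{key} now gives
\begin{equation}\label{terms}
\|U^TY_{ij}U\|_{(p)}\leq\bigl((\nu pk)^C\eta^{1/2}\bigr)^k.
\end{equation}

{\it The good event.} Apply Markov's inequality with $p=10\nu$ to the finitely many matrices shown to be bounded or $\approx0$, and to the at most $\nu^2$ terms (\ref{terms}) with $k\leq\nu$. With probability at least $1-N^{-2}$, the former have norm at most $\nu^C$ or $\nu^C\eta$, respectively, and
\begin{equation}\label{xi}
\|U^TY_{ij}U\|\leq\xi^k,\qquad\xi=\nu^C\eta^{1/2},
\end{equation}
for $k\leq\nu$. On this event (\ref{xi}) holds for $k>\nu$ as well, after enlarging $C$. Indeed, $\|Y_{ij}\|\leq N\|\psi\|_2\|x_{ij}\|_2$, and $N\leq2^k$. We now choose $C_0$ so that $\xi$ is at most a sufficiently small constant times $\gamma$. Since $J_K$ is within $O(\xi)$ of an isometry, the claims about the range and the eigenvalues of $M$ follow.

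{\it The subgradient.} Let $x=\sum x_{ij}=UG^{-1}z$ and $Y=Y_0+\sum Y_{ij}$. Then $Y=\sum_{a\in S}y_aw_a$ with $\sum|y_a|\leq N^C$, and $(Y-Y_0)\psi=\Gamma x$. The definition of $G$ gives
\[
U^T\bigl[(Y-\sign M)\psi+J_0J_0^Tx\bigr]=0.
\]
We may replace $U$ by $J_0$ here, as $\range J_0\subseteq\range U$. Since $w_bMw_b^T=\epsilon_bM$ for $b\in K$, we have $\sign M\in\Sym(A)$. So (\ref{gauge}) yields $J_0^Tx=0$, and therefore $U^T(Y-\sign M)\psi=0$.

Let $\bar Y$ be the compression of $Y$ to $W_H$. We have shown that $\bar Y\psi=(\sign M)\psi$. For $b\in K$, the matrix $w_b$ preserves $W_H$, and conjugation by it multiplies both $\bar Y$ and $\sign M$ by $\epsilon_b$. So the two matrices agree on $W_K$. Thus $\bar Y=\sign M+Z$, with $Z$ supported on $W_H\ominus W_K$.

By Lemma~\ref{spec} and (\ref{xi}), $U^TYU=\tilde J\lambda\tilde J^T+O(\xi)$, and both $U$ and $\tilde J$ are within $O(\xi)$ of isometries. So the eigenvalues of $\bar Y$ are within $O(\xi)$ of the list $(\lambda_b)_{b\in\Lambda}$, padded with zeros. At most $|K|$ of them can exceed $1-\gamma/2$ in modulus, and $\sign M$ accounts for $|K|$. Hence $\|Z\|\leq1-\gamma/2$.

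{\it Conclusion.} Let $\Delta$ satisfy (\ref{near}), and let $\Delta^\perp\in\Sym(A)$ be its compression to $W_K^\perp$. We have $|\tr\bar Y\Delta|=|\tr Y\Delta|\leq N^C\varepsilon$. By the pinching inequality,
\begin{align*}
\varepsilon&\geq\tr[(\sign M)\Delta]+\|\Delta^\perp\|_{\tr}\\
&\geq\tr\bar Y\Delta+\tfrac\gamma2\|\Delta^\perp\|_{\tr},
\end{align*}
so $\|\Delta^\perp\|_{\tr}\leq N^C\varepsilon$. The remainder can be written as
\[
\Delta-\Delta^\perp=\sum_{b\in K}\bigl(w_b\psi v_b^T+v_b\psi^Tw_b^T\bigr),\qquad v_b\in W_H.
\]
It is fixed by $\cE_A/|K|$, so it equals $\cE_A(\psi v^T+v\psi^T)$ with $v=\frac1{|K|}\sum_b\epsilon_bw_b^Tv_b\in W_H$. By (\ref{gauge}), we may subtract from $v$ its component in $\range J_0$ without changing this matrix. Then $v=UG^{-1}U^T\Gamma v$. For $a\in S$,
\[
2|K|\,|\psi^Tw_av|=|\tr w_a(\Delta-\Delta^\perp)|\leq N^C\varepsilon.
\]
Thus $\|\Gamma v\|_2\leq N^C\varepsilon$. As $\|G^{-1}\|\leq2\|B\|\leq\nu^C$, we get $\|v\|_2\leq N^C\varepsilon$, and so $\|\Delta\|_{\tr}\leq N^C\varepsilon$. $\Box$

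\subsubsection{Proof of part (b)}

The positive semidefinite matrices of rank $r$ form a connected analytic manifold of dimension $2rd-r^2\geq rd$. We show that the differential of the data map has a kernel almost everywhere. Its rank is constant on an open cone of full measure, so the constant rank theorem then gives fibers of positive dimension. The fiber through a state consists of states, because $\Id\in\Omega$.

Let $\cH$ attain the minimum in (\ref{cap}), so that $\br(\cH)\leq\min\{r_*^2|\cH|,r_*d\}$. Let $r_1$ be the power of two with $4(r_*+1)\leq r_1<8(r_*+1)$. If $-\mathrm{id}\in\cH$, then $\cH$ fixes no observable. Otherwise its fixed labels form an affine subspace $A\subseteq A_*$ with $2d^2/|\cH|$ points.

If $-\mathrm{id}\in\cH$ or $r_1|\cH|>d$, then $|\Omega|\leq r_*d+2r_1d<rd$, and we are done.

Otherwise use the real notation at rank $r_1$. Then $K=K(A)$ has $2r_1^2|\cH|\leq N$ elements. Since $\tr w_b=N\delta_{b0}$, the algebra spanned by the $w_b$, $b\in K$, acts on $\RR^N$ as $N/|K|$ copies of its regular representation. So the vectors $w_b\psi$, $b\in K$, are linearly independent for some $\psi$, and hence for almost all $\psi$.

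The group $K$ is a union of $2|\cH|$ cosets of the group of labels acting only on $\RR^{r_1}$. On each coset $\epsilon$ is constant, and $s$ takes each value at least $r_1(r_1-1)/2$ times. Hence $|K_0|\geq\frac34r_1^2|\cH|$.

By (\ref{gauge}), moving $\psi$ in a direction from $\range J_0$ leaves the data in $\Omega\cap A$ unchanged to first order. The other observables impose $\br(\cH)<\frac14r_1^2|\cH|$ linear conditions. The directions that leave $\Psi\Psi^\dagger$ itself unchanged have dimension $r_1^2\leq\frac12r_1^2|\cH|$. So for some $\Phi$ the matrix $\Phi\Psi^\dagger+\Psi\Phi^\dagger$ is nonzero and has zero data. It remains a tangent vector when $r-r_1$ generic columns are appended to $\Psi$. $\Box$

\subsection{Details for Observation 1}

Work on the good event of every stage, and rescale $\psi$ to unit length, which changes $M$ by a factor $1+O(\xi)$. At stage $i$, let $E$ project onto $W_H$. Suppose that we know a projection $\hat E$ with $\|\hat E-E\|\leq\varepsilon_i$, where $\varepsilon_i\geq\varepsilon$. For $i=1$, take $\hat E=\Id$ and $\varepsilon_1=\varepsilon$. In (\ref{prog}), allow an error $N\varepsilon_i$ in each equation, and replace the range condition by $\|X-\hat EX\hat E\|\leq4\varepsilon_i$.

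The matrix $M$ is feasible, so a minimizer $X$ has $\|X\|_{\tr}\leq\|M\|_{\tr}\leq2N$. It follows that $\|X-EXE\|_{\tr}\leq N^C\varepsilon_i$. Proposition~\ref{stage}, applied to $\Delta=EXE-M\in\Sym(A)$, gives $\|X-M\|_{\tr}\leq N^C\varepsilon_i$.

The nonzero eigenvalues of $M$ are close to $\pm1$. So the spectral projection of $X$ for the eigenvalues of modulus above $1/2$ is within $\varepsilon_{i+1}=N^C\varepsilon_i$ of the projection onto $W_K$, and it serves as the next $\hat E$. After $L$ stages every Pauli expectation value is known to within $N^{CL}\varepsilon$, and $N\leq2d^2$. $\Box$

\subsection{Details for Theorem 2(b)}

Let $D=2^{\lfloor n/16\rfloor}$. Divide the system into a qubit $0$ and registers $1,2,3$ of dimensions $d_1=d/(2D^2)$, $D$ and $D$. Write $\mathcal P_{12}$ for the set of all Pauli matrices on registers $1$ and $2$, and so on. Let $\Omega$ be the union of
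\[
\Omega_1=\{\sigma^x,\sigma^y\}\otimes\mathcal P_{12},\quad\Omega_2=\{\sigma^x,\sigma^y\}\otimes\mathcal P_{23},\quad\Omega_3=\mathcal P_3.
\]

{\it The count.} The sign by which $\phi\in\cG$ acts is a product over the qubits, and each $\Omega_i$ is a product set. So $\phi$ either fixes $\Omega_i$ or flips at least a quarter of it. If $\cH$ does not fix $\Omega_1$, then $\br(\cH)\geq d^2/(8D^2)\geq Dd/8$. If it fixes $\Omega_1$ but not $\Omega_2$, then $|\cH|\leq2d^2/|\Omega_1|=4D^2$ and $\br(\cH)\geq D^4/2$. The only nontrivial map that fixes both is $X\mapsto-\sigma_0^zX\sigma_0^z$, and it flips all $D^2$ elements of $\Omega_3$. Hence $r_*\geq D/8\geq d^{1/16}/16$.

{\it A second state.} Let $\rho$ be the projection onto a Haar-random unit vector $|0\rangle\varphi_0+|1\rangle\varphi_1$, and denote marginals by subscripts. Put
\[
z=\tr\sigma_0^z\rho,\qquad\delta=\|\rho_{023}-\Id/(2D^2)\|_{\tr}\geq|z|.
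\]
Each non-identity Pauli expectation value has second moment $1/(d+1)$, so $\EE\delta^2\leq4D^4/d$. Also, $\sqrt d\,z$ tends to a standard normal variable. Since $D^7/d=o(d^{-1/2})$, we have
\begin{equation}\label{event}
|z|>48D^3\delta^2
\end{equation}
with probability tending to one. Assume (\ref{event}). It implies $\delta<1/(2D)$, and so $\rho_3\geq\Id/(2D)$.

First rebalance the two branches to free some trace. Put $c=\sqrt{1-z^2}$, and let $\rho'$ be the rank-one matrix given by the vector
\[
\sqrt{(1-z)/c}\;|0\rangle\varphi_0+\sqrt{(1+z)/c}\;|1\rangle\varphi_1.
\]
It has trace $c$ and the same off-diagonal block $\varphi_0\varphi_1^\dagger$ as $\rho$. Moreover,
\[
c\rho_3'=\rho_3-z\tr_{012}(\sigma_0^z\rho)\leq(1+2D\delta|z|)\rho_3.
\]

Next repair register $3$. Define $q$ by $1-q=c^2/(1+2D\delta|z|)$, so that $0<q\leq3D\delta|z|$. Then $\omega=(c\rho_3-(1-q)\rho_3')/(cq)$ is a state. The positive semidefinite matrix
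\[
\rho''=(1-q)\rho'+q\,\rho'_{012}\otimes\omega
\]
has the correct data on $\Omega_1$, and $\rho_3''=c\rho_3$. Put $T=\tr_1\varphi_0\varphi_1^\dagger$, so that $\|T\|_{\tr}\leq\delta$. The off-diagonal block of $\rho''_{023}$ is $T-\Xi$, where $\Xi=q(T-\tr_3T\otimes\omega)$. We have $\tr_3\Xi=0$ and $\|\Xi\|\leq6D\delta^2|z|$.

Finally, spend the freed trace on $\Omega_2$. Let
\[
\sigma=\rho''+\frac{\Id_1}{d_1}\otimes\begin{pmatrix}\Theta&\Xi\\\Xi^\dagger&\Theta\end{pmatrix},\qquad\Theta=\frac{1-c}{2D}\,\Id_2\otimes\rho_3.
\]
This matrix has the data of $\rho$ on all of $\Omega$. Since $\Theta\geq z^2\Id/(8D^2)$, (\ref{event}) makes it positive definite.

A random state $\tilde\rho$ of any rank satisfies $\tilde\rho\geq c'\rho$ for some $c'>0$, where $\rho$ is the Haar-random pure state given by the first column of $\Psi$. Then $\tilde\rho+c'(\sigma-\rho)$ is a different state of full rank with the same data. $\Box$

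\end{document}
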